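# A Short Derivation of the Age of Information in a Multisource Ber/Geo/1/1 Preemptive Queueing System

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work revisits the age of information (AoI) in the multi-source Ber/Geo/1/1 preemptive queue with source-dependent service rates, a model of vehicle-to-infrastructure status updating. Zhang and Chen found the stationary probability mass function (p.m.f.) and the average of the per-source AoI by solving the balance equations of a two-dimensional Markov chain. We prove their theorem, for every source with positive generation and success probabilities, using neither a Markov chain nor a transform. Splitting time at the slot in which the monitor received its current update gives one linear equation between the p.m.f. and its tail. Summing this equation gives the average, and differencing it gives the p.m.f. The proof also covers the one case in which the two characteristic roots coincide.

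**Index Terms**—Age of information, multi-source Ber/Geo/1/1 preemptive queueing system, last-exit decomposition.

## I. Introduction

Roadside units in vehicular networks act on status reports that quickly become outdated. A vehicle usually has several sensors and one radio, so its vehicle-to-infrastructure (V2I) link is naturally described as a queue shared by several sources. Freshness is measured for each source by the age of information (AoI), which is the age of the newest update from that source held by the monitor [1].

Average AoIs are known for many queues. For instance, Najm and Telatar [2] treated the multi-source M/G/1/1 preemptive queue by a flow-graph analysis of the inter-departure time. Tripathi, Talak and Modiano [3] treated several single-source queues in discrete time.

The distribution of the AoI has been studied mainly in two ways. The first converts the laws of per-update quantities into the law of the AoI by a general sample-path or Palm formula [4]–[7]. In this way Kosta et al. [5] solved the single-source Ber/Geo/1/1 preemptive queue. The second embeds the AoI in a larger Markov chain. Akar and Doğan [8] used a quasi-birth-death chain to compute per-source distributions numerically. Zhang and Chen [9] obtained closed forms for the multi-source Ber/Geo/1/1 preemptive queue by solving five families of balance equations of a two-dimensional (2D) age process. More recently, Zhang et al. [10] allowed a limit on the number of transmissions and solved the resulting balance equations through two coupled $z$-transforms.

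Each of these routes first determines an auxiliary distribution and then extracts the AoI from it. For the queue of [9], this step can be avoided. The contributions of this work are as follows.

- We derive a closed first-order equation for the per-source AoI, Eq. (9), from one decomposition of one event.
- We deduce the main theorem of [9], for any number of sources and any source with positive generation and success probabilities. The average takes one summation and the p.m.f. takes one subtraction. Stationarity is verified, and the case of a repeated root is included.

Specifically, a new update seizes the transmitter whatever the state of the link. Hence whether the AoI exceeds $j$ depends only on the last $j$ slots, and this supplies the independence that closes the equation. The formulas are due to [9], and only the proof is offered as new. Its ingredients are classical. The splitting is a last-exit decomposition, as in renewal theory [11]. Relating point probabilities to tail probabilities and then summing is a standard device for waiting times of patterns [12]. Describing the age through the fates of recent updates is familiar from infinite-server queues [3]. No result of these works is used in the proof.

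Section II describes the model, and Section III proves the theorem. Section IV gives a numerical example, and Section V concludes.

## II. System Model

We use the model of [9]. Time is slotted, and the sources in $\mathcal N:=\{1,\dots,N\}$ share one transmitter. At the end of each slot, source $j$ generates an update with probability $q_j\in[0,1]$, independently across sources and slots. An update generated at the end of slot $u$ has time stamp $u$.

If any updates are generated, one is selected uniformly at random and the others are discarded. The selected update replaces any update at the transmitter and is first sent in the next slot. Thus an update of source $i$ is selected with probability $p_i$, and some update is selected with probability $p$, where

$$
p_i=\sum_{\mathcal H\subseteq\mathcal N\setminus\{i\}}\frac{q_i}{|\mathcal H|+1}\prod_{j\in\mathcal H}q_j\prod_{l\in\mathcal N\setminus(\mathcal H\cup\{i\})}(1-q_l),
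\qquad
p=1-\prod_{j\in\mathcal N}(1-q_j). \tag{1}
$$

Each transmission of a source-$i$ update takes one slot and succeeds with probability $\gamma_i$, independently of everything else. The outcome is settled just before the new updates of that slot are generated. An update is retransmitted until it succeeds or is replaced.

Throughout, we fix a source $i$ with $q_i>0$ and $\gamma_i>0$. Otherwise no new update of that source is ever delivered. Then $0<p_i\le p$. We put

$$
\lambda_i:=(1-\gamma_i)(1-p)
$$

and use the convention $0^0=1$.

Let $U_i(t)$ be the largest stamp of a source-$i$ update received before slot $t$. The AoI is $\Delta_i(t):=t-U_i(t)$, which is at least $2$. To describe the steady state, we index the slots by all integers, a choice justified in Section III-A. The p.m.f., tail and average of the AoI are

$$
\pi_i(n):=\Pr\{\Delta_i(t)=n\},\qquad T_i(n):=\Pr\{\Delta_i(t)>n\},\qquad \overline\Delta_i:=\mathbb E[\Delta_i(t)]. \tag{2}
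$$

In particular, $\pi_i(1)=0$ and $T_i(1)=1$.

## III. P.M.F. and Average of the Per-Source AoI

We first express the AoI through reception events. We then establish its stationary equation and solve it.

### A. Definition of the Reception Events

Let $A_t$ be the source selected at the end of slot $t$, with $A_t=0$ if no update is generated. Let $C_t$ equal $1$ with probability $\gamma_i$ and $0$ otherwise. We draw $C_t$ in every slot, and it decides the outcome whenever a source-$i$ update is being sent. These variables are independent, and they occur in the order

$$
\dots,\ A_{t-1},\ C_t,\ A_t,\ C_{t+1},\ \dots \tag{3}
$$

A source-$i$ update with stamp $u$ is received in slot $s>u$ exactly when it is selected, meets a failure and no arrival in each intermediate slot, and then succeeds. This is the event

$$
R(u,s):=\{A_u=i,\ \ C_r=A_r=0\text{ for all }u<r<s,\ \ C_s=1\},
\qquad \Pr R(u,s)=\gamma_ip_i\lambda_i^{\,s-u-1}. \tag{4}
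$$

Therefore

$$
U_i(t)=\max\{u:\ R(u,s)\text{ occurs for some }s\text{ with }u<s<t\}. \tag{5}
$$

The events $R(u,u+1)$ are independent and have probability $\gamma_ip_i>0$, so $\Delta_i(t)$ is finite almost surely. It is a fixed function of the shifted i.i.d. sequence $(C_{t+r},A_{t+r})_{r\in\mathbb Z}$, so it is stationary and ergodic. A link started at slot $1$ in any state and driven by the same variables has the same AoI as soon as $U_i(t)\ge1$, which almost surely happens. Thus $\pi_i$ is the steady-state law for every initial state.

### B. Stationary Equation of the Per-Source AoI

By Eq. (5), for $j\ge1$,

$$
\{\Delta_i(t)>j\}=\{\text{no }R(u,s)\text{ with }t-j\le u<s<t\text{ occurs}\}. \tag{6}
$$

Now $\Delta_i(t)=n$ means that two things hold:

1. A source-$i$ update with stamp $t-n$ was received in some slot $t-j$, with $1\le j\le n-1$. This slot is unique.
2. No source-$i$ update with a later stamp was received before slot $t$.

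The first condition is $R(t-n,t-j)$. On this event no update has a stamp strictly between $t-n$ and $t-j$, so the second condition is exactly the event in Eq. (6). Hence we have the disjoint union

$$
\{\Delta_i(t)=n\}=\bigcup_{j=1}^{n-1}\Big(R(t-n,t-j)\cap\{\Delta_i(t)>j\}\Big). \tag{7}
$$

In the order (3), the event $R(t-n,t-j)$ involves only variables up to $C_{t-j}$. By Eq. (6), the event $\{\Delta_i(t)>j\}$ involves only variables from $A_{t-j}$ onward. The two events are therefore independent, and Eq. (4) gives

$$
\pi_i(n)=\gamma_ip_i\sum_{j=1}^{n-1}\lambda_i^{\,n-1-j}\,T_i(j),\qquad n\ge1. \tag{8}
$$

Separating the last term of the sum for $\pi_i(n+1)$ yields the stationary equation

$$
\boxed{\ \pi_i(n+1)=\lambda_i\,\pi_i(n)+\gamma_ip_i\,T_i(n),\qquad n\ge1.\ } \tag{9}
$$

### C. P.M.F. and Average

Let $\alpha_i$ and $\beta_i$ be the roots of

$$
x^2-(1-\gamma_ip_i+\lambda_i)x+\lambda_i=0. \tag{10}
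$$

**Lemma 1.** *The roots $\alpha_i,\beta_i$ are real. They are different unless $p_i=p=\gamma_i$, in which case both equal $1-\gamma_i$.*

This is a check of the discriminant, given in Appendix A. We can now prove the theorem of [9].

**Theorem 1.** *Let $q_i>0$ and $\gamma_i>0$. The average AoI of source $i$ is*

$$
\overline\Delta_i=\frac{\gamma_i+(1-\gamma_i)p}{\gamma_ip_i}+1. \tag{11}
$$

*Unless $p_i=p=\gamma_i$, its p.m.f. is*

$$
\pi_i(n)=\gamma_ip_i\,\frac{\beta_i^{\,n-1}-\alpha_i^{\,n-1}}{\beta_i-\alpha_i},\qquad n\ge2. \tag{12}
$$

*If $p_i=p=\gamma_i$, then $\pi_i(n)=(n-1)\gamma_i^2(1-\gamma_i)^{n-2}$ for $n\ge2$.*

*Proof.* Sum Eq. (9), whose terms are nonnegative, over $n\ge1$. Since $\pi_i(1)=0$ and $\sum_{n\ge1}T_i(n)=\overline\Delta_i-1$, we obtain

$$
1=\lambda_i+\gamma_ip_i(\overline\Delta_i-1).
$$

This is Eq. (11), because $1-\lambda_i=\gamma_i+(1-\gamma_i)p$.

Next, subtract Eq. (9) at $n$ from Eq. (9) at $n+1$. Since $T_i(n)-T_i(n+1)=\pi_i(n+1)$, we obtain

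$$
\pi_i(n+2)=(1-\gamma_ip_i+\lambda_i)\,\pi_i(n+1)-\lambda_i\,\pi_i(n),\qquad n\ge1.
$$

The initial values are $\pi_i(1)=0$ and, by Eq. (9), $\pi_i(2)=\gamma_ip_i$. The characteristic equation is Eq. (10). For different roots, the unique solution with these initial values is Eq. (12). For a repeated root it is $\gamma_ip_i(n-1)\alpha_i^{\,n-2}$, which by Lemma 1 is the last formula of the theorem. ∎

The exceptional case, which is not listed in [9], occurs when source $i$ is the only active source and $q_i=\gamma_i$. The quotient in Eq. (12) is then undefined and is replaced by its limit. The stationary probabilities of the 2D age process, from which [9] derives the theorem, can now be obtained as a consequence of it (Appendix B).

The argument also applies when a source-$i$ update is dropped after $L\ge1$ failed transmissions. Then $R(u,s)$ is empty for $s-u>L$ and unchanged otherwise, so Eq. (8) holds with the sum restricted to $n-j\le L$. Summing over $n$ gives

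$$
1=\gamma_ip_i(1+\lambda_i+\dots+\lambda_i^{L-1})(\overline\Delta_i-1),
$$

in agreement with [10, Eq. (33)].

## IV. Numerical Results

As an illustration, take two sources with $q_1=q_2=1/2$ and $\gamma_1=2/3$. Then $p=3/4$, $p_1=3/8$ and $\lambda_1=1/12$, so Eq. (9) reads

$$
\pi_1(n+1)=\tfrac1{12}\pi_1(n)+\tfrac14T_1(n).
$$

Starting from $\pi_1(1)=0$ and $T_1(1)=1$, it gives the following exact values.

| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\pi_1(n)$ | 1/4 | 5/24 | 11/72 | 95/864 | 409/5184 |
| $T_1(n)$ | 3/4 | 13/24 | 7/18 | 241/864 | 1037/5184 |

The p.m.f. agrees with Eq. (12), whose roots are $(5\pm\sqrt{13})/12$. By Eq. (11), the average AoI is $14/3$ slots.

## V. Conclusions

We gave a short proof of the Zhang–Chen formulas for the per-source AoI in the multi-source Ber/Geo/1/1 preemptive queue. Splitting at the reception of the monitor's current update produces a single equation between the p.m.f. and its tail. The average follows from its sum and the p.m.f. from its difference, with no auxiliary distribution or normalizing constant to compute.

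## Appendix

### A. Proof of Lemma 1

We have

$$
1-\gamma_ip_i+\lambda_i=(1-\gamma_i)+(1-p)+\gamma_i(p-p_i),
$$

and all three terms on the right are nonnegative. So the discriminant of Eq. (10) is at least

$$
\big((1-\gamma_i)+(1-p)\big)^2-4(1-\gamma_i)(1-p)=(p-\gamma_i)^2,
$$

with equality exactly when $p_i=p$. The discriminant is therefore nonnegative, and it vanishes exactly when $p_i=p=\gamma_i$. In that case Eq. (10) is $\big(x-(1-\gamma_i)\big)^2=0$. ∎

### B. Stationary Probabilities of the 2D Age Process

This part is not needed for Theorem 1. Let $\pi^{(i)}_{(n,m)}$ be the probability that $\Delta_i(t)=n$ and a source-$i$ update of age $m\ge1$ is being sent in slot $t$. The value $m=0$ means that no source-$i$ update is being sent.

An update of age $m\ge1$ is being sent exactly when $A_{t-m}=i$ and $C_r=A_r=0$ for all $t-m<r<t$. On this event $U_i(t)=U_i(t-m+1)$, and $U_i(t-m+1)$ involves only variables up to $C_{t-m}$. By independence,

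$$
\pi^{(i)}_{(n,m)}=p_i\lambda_i^{\,m-1}\,\pi_i(n-m+1),\qquad n>m\ge1. \tag{13}
$$

For $n\ge2$, Eqs. (8) and (13) give

$$
\pi_i(n+1)-\pi_i(n)
=\gamma_ip_i\Big(\lambda_i^{\,n-1}-\sum_{j=2}^{n}\lambda_i^{\,n-j}\pi_i(j)\Big)
=\gamma_i\Big(p_i\lambda_i^{\,n-1}-\pi_i(n)+\pi^{(i)}_{(n,0)}\Big).
$$

Hence

$$
\pi^{(i)}_{(n,0)}=\frac{\pi_i(n+1)-(1-\gamma_i)\pi_i(n)}{\gamma_i}-p_i\lambda_i^{\,n-1}. \tag{14}
$$

When the roots are different, inserting Eq. (12) into Eqs. (13) and (14) gives the two formulas of [9, Lemma 1].

## References

[1] R. D. Yates et al., "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, pp. 1183–1210, 2021.

[2] E. Najm and E. Telatar, "Status updates in a multi-stream M/G/1/1 preemptive queue," in *Proc. IEEE INFOCOM Workshops*, 2018, pp. 124–129.

[3] V. Tripathi, R. Talak, and E. Modiano, "Age of information for discrete time queues," arXiv:1901.10463, 2019.

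[4] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, pp. 8305–8324, 2019.

[5] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, "The age of information in a discrete time queue: Stationary distribution and non-linear age mean analysis," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, pp. 1352–1364, 2021.

[6] G. Kesidis, T. Konstantopoulos, and M. Zazanis, "The distribution of age-of-information performance measures for message processing systems," arXiv:1904.05924, 2019.

[7] Y. Jiang and N. Miyoshi, "Joint performance analysis of ages of information in a multi-source pushout server," arXiv:2006.03404, 2020.

[8] N. Akar and O. Doğan, "Discrete-time queueing model of age of information with multiple information sources," *IEEE Internet Things J.*, vol. 8, no. 19, pp. 14531–14542, 2021.

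[9] T. Zhang and Z. Chen, "Age of information in a multisource Ber/Geo/1/1 preemptive queueing system," arXiv:2308.10265, 2023.

[10] T. Zhang, A. Liu, Z. Chen, Z. Tian, J. Lee, Y. Xiao, and M. Motani, "Age of information under source-aware truncated ARQ in multi-source wireless status updating," arXiv:2604.23237, 2026.

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968, ch. XIII.

[12] L. J. Guibas and A. M. Odlyzko, "String overlaps, pattern matching, and nontransitive games," *J. Combin. Theory Ser. A*, vol. 30, no. 2, pp. 183–208, 1981.
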